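# Sharp Generalization Rates for α-Loss in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case expected generalization gap of empirical risk minimization with α-loss in the logistic model. The rate is sharp simultaneously in the parameter $\alpha\in[1,\infty]$, the dimension $d\ge3$, the radius $B$ and the sample size $n$. Between the classical norm-based and dimension-based regimes it has a third regime, in which the gap is of order $B^{1/2}d^{1/4}n^{-1/2}$ times an explicit logarithmic factor. The upper bound assumes only bounded features and also covers local minimizers. The lower bound applies to every estimator with values in the parameter set. For log-loss over a Euclidean ball we also find the exact order of the minimax excess risk, closing a gap of $\sqrt B$ left by Hazan, Koren and Levy.

## I. Introduction

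A classifier is trained by minimizing an empirical risk, so one needs to know how far this risk is from the expected risk at the output of training. The answer depends on the loss. In [1], Liao *et al.* introduce α-loss, which moves from log-loss at $\alpha=1$ to the probability of error at $\alpha=\infty$. We study this *generalization gap* for α-loss, with features in the unit ball of $\mathbb R^d$ and linear parameters of norm at most $B$.

In [2, Thm. 2], Sypherd *et al.* bound the gap at local minimizers of the empirical risk by $O(\sqrt{\log n/n})$. They require symmetric classes, a moment condition and a large sample, and leave the constant unspecified. In [3, Sec. V], Sypherd *et al.* remove these requirements and obtain a uniform bound of order $B/\sqrt n$. The optimistic rates of Srebro *et al.* [4] have the same order, up to logarithms, when the risk is of constant size. In [5], Li *et al.* prove relative deviation bounds which give $\sqrt{Md\log(1+M)/n}$ for a loss with range $M$. In [6], Kontorovich and Larsen show that bounds of this type are tight for halfspaces under the 0-1 loss.

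Even for log-loss, the known bounds do not match. In [7], Hazan *et al.* prove that every estimator with values in the ball has worst-case excess risk $\Omega(\sqrt{B/n})$, for $d\ge2$ and $n$ at most exponential in $B$. The standard upper bound is $O(\min\{B/\sqrt n,\ de^B/n\})$; see the overview in [8]. The results of Carmon *et al.* [9] on convex risk minimization and of Nakakita [10] on uniform concentration do not lower the worst-case term $B/\sqrt n$.

We prove that, at every parameter that fits the sample at least as well as the origin, the gap is $O(\sqrt{V/n})$ once $n\ge V$. Here $V$ is explicit and satisfies

$$V\le\min\Big\{B^2,\ \ B\sqrt{d\log(e+B/\sqrt d)},\ \ \frac{\alpha d}{\alpha-1}\log\Big(1+\frac{\alpha}{\alpha-1}\Big)\Big\}.\tag{1}$$

To our knowledge, the middle term is new. For example, when $\alpha\le1+1/B$ and $d\approx B$, it lowers the sample complexity from order $B^2$ to order $B^{3/2}\sqrt{\log B}$. We then show that $V$ is optimal up to an absolute constant, for every $\alpha$. Finally, for log-loss over the ball, we show that the minimax excess risk is of order

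$$\frac{B}{\sqrt{n\,\big(B/\sqrt d+\log(e+B\sqrt n/d)\big)}}$$

in the range of $n$ specified in Theorem 4.

## II. Preliminaries

We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$, and $a\asymp a'$ if this holds in both directions. No implicit constant depends on $\alpha$, $B$, $d$ or $n$.

### A. α-loss

Let $\sigma(z)=1/(1+e^{-z})$ and $\beta=1-1/\alpha\in[0,1]$. The margin form of α-loss [2] is

$$\ell(z)=\frac{1-\sigma(z)^\beta}{\beta},$$

with $\ell(z)=\log(1+e^{-z})$ when $\beta=0$. Put $w(z)=-\ell'(z)=\sigma(z)^\beta\sigma(-z)$, which lies in $(0,1)$. Direct computation gives

$$\sigma(-z)\le\ell(z)\le\min\{\log(1+e^{-z}),\,1/\beta\},\tag{2}$$

$$w(z)\ge\tfrac14e^{-\beta|z|}\ \text{ for }z\le0,\qquad \ell''(z)=w(z)\sigma(-z)(e^z-\beta).\tag{3}$$

### B. The Logistic Model

Let $X\in\mathbb R^d$ satisfy $\|X\|\le1$, let $Y\in\{-1,1\}$, and put $Z=YX$. Every law $P$ on the unit ball is the law of some such $Z$. Let $P_n$ be the empirical measure of $n$ independent copies of $Z$, and write $Pf$ and $P_nf$ for expectations.

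Parameters lie in $\mathbb B=\{\theta:\|\theta\|\le B\}$, where $B\ge1$. After rescaling, the setting of [2] is covered by $B=\max\{1,r^2\}$. The expected risk, empirical risk and gap of the soft classifier $x\mapsto\sigma(\theta\cdot x)$ are

$$R(\theta)=P\ell(\theta\cdot Z),\qquad \hat R(\theta)=P_n\ell(\theta\cdot Z),\qquad \operatorname{gap}(\theta)=|R(\theta)-\hat R(\theta)|.$$

As in [2], the learner may be restricted to a subset $\Theta\subset\mathbb B$.

### C. The Rate Function

Let $M=\min\{B,1/\beta\}$ and $b=B/\sqrt d$. By (2), the loss takes values in $[0,2M]$. For a risk level $L>0$, define

$$h_L=\min\{d,\ \log(e+b/L)\},\qquad S_L=b\sqrt{h_L},$$

$$V(L)=\min\Big\{B^2,\ \ LMd\,\log\Big(1+\min\Big\{\frac{S_L}{M},\frac ML\Big\}\Big)\Big\}.\tag{4}$$

The ratio $V(L)/L$ is nonincreasing. Since $dS_L\ge B\ge M$, we have $V(L)\gtrsim LM$ for $L\le M$. The quantity $V$ in (1) is $V(1)$, and (1) follows from $\log(1+x)\le x$ and $M\le 1/\beta$.

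## III. Results

### A. Complexity of the Sublevel Sets

Call a family $f_\theta(z)=\phi(\theta\cdot z,z)$, $\theta\in\mathbb B$, *admissible* if $\phi$ is 1-Lipschitz in its first argument and $0\le f_\theta\le2M$ on the unit ball. Set $W(L)=V(L)$ for the family $\ell(\theta\cdot z)$, and $W(L)=LdS_L$ for any other admissible family.

The following proposition is the source of the new regime. The standard tools (T1)–(T5) are stated in Appendix A.

**Proposition 1.** *Fix $z_1,\dots,z_n$ in the unit ball, and let $\epsilon_i$ be independent uniform signs. For every admissible family and every $L>0$,*

$$\mathbb E\sup_{\theta\in\mathbb B:\ P_nf_\theta\le L}\ \frac1n\sum_{i=1}^n\epsilon_if_\theta(z_i)\lesssim\sqrt{\frac{W(L)}n}.\tag{5}$$

*Proof.* Write $h=h_L$, $S=S_L$, and $\|\cdot\|_q$ for the norm of $L_q(P_n)$. Fix $u\in(0,M]$, and put $q=1+\log(e+u/L)$ and $q'=\min\{q,d\}$. Let $\theta_1,\dots,\theta_N$ be a maximal subset of the index set in (5) with $\|(\theta_i-\theta_j)\cdot z\|_q>u$ for $i\ne j$.

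We bound $N$ by using these points as a code for a Gaussian channel. A standard Gaussian vector $\xi\in\mathbb R^d$ satisfies $\mathbb E\|\xi\cdot z\|_q\le\sqrt{q'}$. Send a uniformly chosen $\theta_i$ and add the noise $u\xi/(4\sqrt{q'})$. By Markov's inequality, nearest-neighbor decoding in this seminorm succeeds with probability at least $1/2$. Fano's inequality and the capacity formula give

$$\tfrac12\log N-\log2\le\tfrac d2\log(1+16b^2q'/u^2).$$

Since $u\le B$, the right side is at least $\log2$. Thus $\log N\le2d\log(1+16b^2q'/u^2)$.

If $h=d$, then $q'\le h$. Otherwise $q\le1+h+\log_+(u/b)\le3h+\log_+(u/S)$. In both cases $q'\le3h\max\{1,u/S\}^{1/2}$, so

$$\log N\le2d\,H(u/S),\qquad H(x):=\log\big(1+48\max\{x^{-2},x^{-3/2}\}\big).$$

By maximality, for each $\theta$ in the index set there is an $i$ such that $g=f_\theta-f_{\theta_i}$ has $\|g\|_q\le u$. Also $\|g\|_1\le2L$, because both functions are nonnegative. Hölder's inequality yields

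$$\|g\|_2^2\le\|g\|_1^{\frac{q-2}{q-1}}\|g\|_q^{\frac q{q-1}}\le2Lu\Big(\frac u{2L}\Big)^{\frac1{q-1}}\le2eLu.$$

We therefore have an $L_2(P_n)$ cover of radius $\sqrt{2eLu}$. The class has diameter at most $2\sqrt{LM}$, so (T1) bounds the left side of (5) by a constant times

$$\sqrt{\frac{LdS}n}\,J(M/S),\qquad J(y):=\int_0^y\sqrt{H(x)/x}\,dx.$$

The integrand is $O(\sqrt{x^{-1}\log(e/x)})$ on $(0,1]$ and $O(x^{-5/4})$ on $[1,\infty)$. Hence $J(y)^2\lesssim y\log(1+1/y)$ for all $y>0$. This proves (5) with $LMd\log(1+S/M)$ in place of $W(L)$, and that quantity is at most $LdS$.

For $f_\theta=\ell(\theta\cdot z)$, the other two terms in (4) are classical. Tool (T2) gives the bound $B/\sqrt n$. Integrating (T3) up to radius $2\min\{\sqrt{LM},M\}$ gives $\sqrt{LMd\log(1+M/L)/n}$. ∎

The packing estimate above is a form of the dual Sudakov inequality [11]. The idea of combining an $L_1$ constraint with covers in a stronger norm appears in [12] and [4]. Symmetrization and peeling, in the manner of [5], turn Proposition 1 into a deviation bound. The proof is in Appendix B.

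**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Consider an admissible family, $L>0$ and $\delta\in(0,1)$, and suppose that*

$$\kappa:=\frac{C_0}L\sqrt{\frac{W(L)+LM\log(2/\delta)}n}\le\frac12.$$

*Then, with probability at least $1-\delta$, every $\theta\in\mathbb B$ satisfies*

$$|Pf_\theta-P_nf_\theta|\le\kappa\,(L+Pf_\theta+P_nf_\theta).$$

### B. Generalization Guarantees

We can now prove the main upper bound.

**Theorem 1.** *Let $\alpha\in[1,\infty]$, $d,n\ge1$, $L>0$ and $\delta\in(0,1)$, and let $P$ be any law on the unit ball. Put*

$$\varepsilon=\sqrt{\frac{V(L)+LM\log(2/\delta)}n}.$$

*With probability at least $1-\delta$, the bound*

$$\operatorname{gap}(\theta)\lesssim\varepsilon+\varepsilon^2/L\tag{6}$$

*holds simultaneously for*

1. *every $\theta\in\mathbb B$ with $\min\{R(\theta),\hat R(\theta)\}\le L$;*
2. *every global minimizer of $\hat R$ over a compact set $\Theta\subset\mathbb B$ with $\min_\Theta R\le L$.*

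*In the second case, the excess risk $R(\theta)-\min_\Theta R$ obeys the same bound.*

*Proof.* Apply Proposition 2 at the level $L'=\max\{L,4C_0^2\varepsilon^2/L\}$. Since $V(L)/L$ is nonincreasing, $\kappa\le C_0\varepsilon/\sqrt{LL'}\le1/2$. On the resulting event,

$$\max\{R,\hat R\}\le L'+3\min\{R,\hat R\}\quad\text{on }\mathbb B.$$

Hence, whenever $\min\{R(\theta),\hat R(\theta)\}\le4L'$,

$$\operatorname{gap}(\theta)\le18\kappa L'\le18C_0\varepsilon\sqrt{L'/L}\lesssim\varepsilon+\varepsilon^2/L.$$

This covers the first case. In the second, let $\theta^*$ minimize $R$ over $\Theta$. Then $\hat R(\theta)\le\hat R(\theta^*)\le4L'$, so the same bound applies. The excess risk is at most $\operatorname{gap}(\theta)+\operatorname{gap}(\theta^*)$. ∎

The next corollary replaces [2, Thm. 2]. It needs no symmetry, moment or sample-size condition, and it has no factor $\log n$.

**Corollary 1.** *With probability at least $1-\delta$, the bound (6) holds*

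- *with $L=2M$, at all local minimizers of $\hat R$ over an arbitrary $\Theta\subset\mathbb B$;*
- *with $L=3e^{\beta B}$, at all local minimizers over a set $\Theta$ that is star-shaped about the origin;*
- *with $L=1$, at all points where $\hat R\le\hat R(0)$, such as the iterates of a descent method started at the origin.*

*Each item refers to its own event.*

*Proof.* The first and third items follow from $\hat R\le2M$ and $\hat R(0)\le\log2$. For the second, let $\theta$ be a local minimizer and $u=\theta\cdot Z$. Differentiating toward the origin gives $P_n[w(u)u]\ge0$. For $u\ge0$ we have $w(u)u\le ue^{-u}\le1/e$. By (3), it follows that $P_n\max\{-u,0\}\le4e^{\beta B-1}$. Thus $\hat R(\theta)\le\log2+4e^{\beta B-1}\le3e^{\beta B}$. ∎

### C. Optimality of the Rate

Every term in (4), including the logarithms, is necessary.

**Theorem 2.** *Let $\alpha\in[1,\infty]$, $d\ge3$, $n\ge1$ and $1\le L\le M$. There are a finite set $\Theta\subset\mathbb B$ and a finite family of laws, each with $R\le L$ on $\Theta$, such that every $\Theta$-valued estimator $\tilde\theta$ satisfies*

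$$\mathbb ER(\tilde\theta)-\min_\Theta R\gtrsim\min\{L,\sqrt{V(L)/n}\}\tag{7}$$

*for some law in the family. Consequently, if $\hat\theta$ is a global minimizer of $\hat R$ over $\Theta$ and $n\ge V(L)/L^2$, then*

$$\sup_{(P,\Theta):\ \min_\Theta R\le L}\mathbb E\operatorname{gap}(\hat\theta)\asymp\sqrt{V(L)/n},\tag{8}$$

*where $\Theta$ ranges over compact subsets of $\mathbb B$.*

*Proof.* We prove (7) in Appendix C. Since $\mathbb E\hat R(\hat\theta)\le\min_\Theta R$, the expected gap of $\hat\theta$ is at least its expected excess risk. This gives the lower bound in (8). For the upper bound, integrate (6) over $\delta$ and use $LM\lesssim V(L)$. ∎

If $\alpha$ is bounded away from 1, then $V(1)\asymp\min\{B^2,d\}$, and Theorem 2 shows that the classical bounds cannot be improved. As $\alpha$ approaches 1, the range $(B/M)^2\ll d\ll B^2$ opens up. In that range both classical bounds lose polynomial factors.

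### D. Logistic Regression over the Whole Ball

Theorem 2 chooses the parameter set adversarially. We now fix $\Theta=\mathbb B$ and define

$$\mathcal M_n=\inf_{\tilde\theta}\sup_P\Big[\mathbb ER(\tilde\theta)-\min_{\mathbb B}R\Big],\qquad\mathcal G_n=\sup_P\mathbb E\operatorname{gap}(\hat\theta).$$

Here $\tilde\theta$ ranges over possibly randomized $\mathbb B$-valued estimators, and $\hat\theta$ is any measurable global minimizer of $\hat R$. As above, $\mathcal M_n\le\mathcal G_n$. The three regimes persist for every $\alpha$, up to logarithms.

**Theorem 3.** *Let $d\ge2$ and $\lambda=\log(e+\min\{n,1/\beta\})$. If $B\ge C\lambda$ for a large enough absolute constant $C$, then*

$$\min\Big\{1,\sqrt{\frac{\min\{B^2/\lambda,\ B\sqrt d,\ Md\}}n}\Big\}\lesssim\mathcal M_n\lesssim\min\Big\{1,\sqrt{\frac{V(1)}n}\Big\}.$$

For log-loss, convexity lets us determine the logarithms as well.

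**Theorem 4.** *Let $\alpha=1$, $d\ge2$ and $\Lambda=\log(e+B\sqrt n/d)$. Suppose that $B\ge C\Lambda$ for a large enough absolute constant $C$, and that $n\ge B^2\log(e+b)/(1+b)$. Then*

$$\mathcal M_n\asymp\mathcal G_n\asymp\frac B{\sqrt{n\,(b+\Lambda)}}.$$

The proofs are in Appendices D–F. The first hypothesis of Theorem 4 says that $n/d^2$ is at most exponential in $B$, as in [7]. The second excludes only sample sizes at which the rate is, up to logarithms, at least a constant.

When $b\ge\Lambda$, the rate is exactly $B^{1/2}d^{1/4}n^{-1/2}$. Thus the lower bound of [7] is tight in fixed dimension, and empirical risk minimization attains it. In growing dimension it misses a factor $d^{1/4}$.

## IV. Concluding Remarks

The function $V$ gives the worst-case generalization gap of α-loss in the logistic model, including the transition from bounded losses to log-loss. Three questions remain. For $\alpha>1$ and $\Theta=\mathbb B$, our bounds can differ by a logarithmic factor. We have not proved lower bounds at risk levels $L<1$ or for the dependence on $\delta$. Finally, we do not know whether the $d^{1/4}$ rate is attainable in the online problem studied in [7].

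## V. Appendix

### A. Background for Propositions 1 and 2

For a class $\mathcal F$ of functions on $z_1,\dots,z_n$, let $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(z_i)$. Let $N(r)$ be its covering number in $L_2(P_n)$. Fact (T3) follows from [14], and the others can be found in [13].

- **(T1) Dudley's bound.** $\operatorname{Rad}(\mathcal F)\lesssim n^{-1/2}\int_0^{\operatorname{diam}\mathcal F}\sqrt{\log N(r)}\,dr$.
- **(T2) Contraction.** Applying a 1-Lipschitz map to each coordinate does not increase $\operatorname{Rad}$. Hence an admissible family has $\operatorname{Rad}\le B/\sqrt n$.
- **(T3) Haussler's bound.** A $[0,2M]$-valued class of pseudo-dimension at most $d$ has $\log N(r)\lesssim d\log(1+M/r)$ for $r\le2M$. This applies to a fixed monotone function of linear forms on $\mathbb R^d$.
- **(T4) Concentration.** If $T=\sup_{a\in A}\sum_i\epsilon_ia_i$ and $\|a\|^2\le v$ on $A$, then $\Pr(T>\mathbb ET+x)\le e^{-x^2/(8v)}$ for $x>0$.
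- **(T5) Gaussian Poincaré inequality.** If $\xi\sim N(0,vI)$ and $F$ is a Lipschitz vector-valued map, then $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|^2\le v\,\mathbb E\|\nabla F(\xi)\|_{\mathrm F}^2$.

### B. Proof of Proposition 2

Let $P_n'$ be the empirical measure of an independent sample $Z_1',\dots,Z_n'$. Each $f=f_\theta$ has variance at most $2M\,Pf$. For large $C_0$, Chebyshev's inequality shows that, with probability at least $1/2$,

$$|P_n'f-Pf|\le2\sqrt{M\,Pf/n}\le(L+Pf)\sqrt{M/(nL)}\le\tfrac\kappa2(L+Pf).$$

If this holds and $f$ violates the claimed bound, then

$$|P_nf-P_n'f|>\tfrac\kappa2(L+Pf+P_nf)\ge\tfrac\kappa4(L+P_nf+P_n'f).\tag{9}$$

So the failure probability is at most twice the probability that some $f$ satisfies the outer inequality in (9).

Condition on both samples, and swap $Z_i$ with $Z_i'$ according to independent signs. For $j\ge0$, define

$$T_j=\sup\Big\{\frac1n\sum_i\epsilon_i\big(f(Z_i)-f(Z_i')\big):\ P_nf+P_n'f\le2^{j+1}L\Big\}.$$

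Every $f$ has $2^jL\le L+P_nf+P_n'f<2^{j+1}L$ for some $j\ge0$. By symmetry, the conditional probability in question is at most $2\sum_j\Pr(T_j>\kappa2^jL/4)$.

Proposition 1 and the monotonicity of $W(L)/L$ give $\mathbb ET_j\lesssim\sqrt{2^jW(L)/n}$. Thus $\mathbb ET_j\le\kappa2^jL/8$ for large $C_0$. Applying (T4) with $v=2^{j+2}LM/n$, we obtain

$$\Pr(T_j>\kappa2^jL/4)\le\exp\Big(-\frac{2^j\kappa^2nL}{2048M}\Big)\le(\delta/2)^{4\cdot2^j},$$

again for large $C_0$. The failure probability is therefore at most $4\sum_j(\delta/2)^{4\cdot2^j}\le\delta$. ∎

### C. Proof of Theorem 2

The construction in [6] places points on orthogonal circles; see also [15]. We replace the circles by spherical codes, which lets us respect the norm constraint.

**The construction.** Let $A\ge16$ be an absolute constant, fixed below. Suppose that a prime $Q$, integers $k,m\ge1$ and a real $s>0$ satisfy

$$2km+1\le d,\qquad2sQ^2\sqrt k\le B,\qquad s\le M,\qquad Q^m\le As/L.\tag{10}$$

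Let $\mathcal C\subset\mathbb F_Q^m$ be a maximal linear code whose nonzero words have weight greater than $m/4$. By maximality, the Hamming balls of radius $m/4$ around the codewords cover $\mathbb F_Q^m$. Each ball has at most $2^{0.82m}(Q-1)^{m/4}\le Q^{0.82m}$ points. Hence $N=|\mathcal C|$ satisfies $Q^{m/6}\le N\le Q^m$.

For $c\in\mathcal C$, define the unit vector $u_c=m^{-1/2}(e^{2\pi\mathrm ic_l/Q})_{l\le m}$ in $\mathbb C^m=\mathbb R^{2m}$. The real inner product $u_c\cdot u_{c'}$ depends only on $c-c'$. It is at most $1-2/Q^2$ for $c\ne c'$, because $1-\cos(2\pi/Q)\ge8/Q^2$.

Take $k$ mutually orthogonal copies $u_c^{(j)}$ of this configuration, and a unit vector $e_0$ orthogonal to all of them. For $a\in\mathcal C^k$, put

$$z_{j,c}=\frac{e_0-u_c^{(j)}}{\sqrt2},\qquad\theta_a=\sqrt2\,s\Big[(Q^2-1)e_0+Q^2\sum_{j=1}^ku_{a_j}^{(j)}\Big].$$

By (10), the set $\Theta=\{\theta_a\}$ lies in $\mathbb B$. The margin $\theta_a\cdot z_{j,c}$ equals $-s$ if $c=a_j$, and is at least $s$ otherwise. Also $\theta_a\cdot e_0>0$.

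Let $p=L/(Aks)$, so that $kNp\le1$. Let $\gamma=\min\{1/2,\sqrt{\log N/(20np)}\}$. The law $P_a$ gives mass $p(1-\gamma\mathbf 1\{c=a_j\})$ to $z_{j,c}$, and the remaining mass to $e_0$. Its risk $R_a$ is at most $\log2+kps\le L$ on $\Theta$.

Neither $\theta_{a'}\cdot e_0$ nor $\sum_c\ell(\theta_{a'}\cdot z_{j,c})$ depends on $a'$. By (3), $\ell(-s)-\ell(s)\ge s/(4e)$. Therefore

$$R_a(\theta_{a'})-R_a(\theta_a)\ge\frac{p\gamma s}{4e}\,\#\{j:a_j'\ne a_j\}.$$

If $a$ and $a'$ differ in exactly one coordinate, then

$$D_{\mathrm{KL}}(P_a^n\|P_{a'}^n)=np\gamma\log\frac1{1-\gamma}\le\frac{\log N}{10}.$$

Draw $a$ uniformly and condition on all its coordinates except $a_j$. Every estimator of $a_j$ errs with probability at least $1/4$. This follows from Fano's inequality if $N\ge3$, and from Pinsker's inequality if $N=2$. The average excess risk is thus at least

$$\frac{kp\gamma s}{16e}\gtrsim\min\Big\{L,\sqrt{\frac{Lskm\log Q}n}\Big\}.$$

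It remains to satisfy (10) with $Lskm\log Q\gtrsim V(L)$.

**The case $b\le L$.** Take $Q=2$, $m=1$, $s=L/8$ and $k=\min\{\lfloor B^2/L^2\rfloor,\lfloor(d-1)/2\rfloor\}$. Then (10) holds. Since $d\ge B^2/L^2\ge1$, we have $Lsk\gtrsim B^2\ge V(L)$.

**The case $b>L$.** Write $S=S_L$ and $h=h_L$, and put

$$T=\min\{S,M\},\quad x=\min\{S/M,M/L\},\quad y=\max\{1,x\}^{1/6},\quad g=\min\{d,\log(e+T/L)\}.$$

Note that $T\ge L$, and that $T=M$ if $x>1$. By Bertrand's postulate there is a prime $Q\in(y,2y]$. Set

$$m=\max\Big\{1,\Big\lfloor\min\Big\{\frac{d-1}2,\frac{\log(T/L)}{\log Q}\Big\}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{d-1}{2m}\Big\rfloor,\qquad s=\frac{2T}A.$$

Then $km\asymp d$, $m\log Q\gtrsim g$, and $Q^m\le\max\{Q,T/L\}\le2T/L$. Only the second condition in (10) still needs checking.

We claim that $Ty^3\le b\sqrt g$. If $b\le M$, then $T\ge b$, so $g\ge h$ and $Ty^3\le S\le b\sqrt g$. If $b>M$, then $T=M$ and $h\le g+\log(b/M)\le gb/M$. Hence $x\le(b/M)\sqrt h\le(b\sqrt g/M)^2$, and the claim follows again. Consequently, with constants independent of $A$,

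$$2sQ^2\sqrt k\lesssim\frac{Ty^2}A\sqrt{\frac{d\log Q}g}\lesssim\frac{Ty^3}A\sqrt{\frac dg}\le\frac BA.$$

So (10) holds for a large absolute $A$. Finally,

$$Lskm\log Q\gtrsim LTd\log Q\gtrsim LMd\log(1+x)\ge V(L).$$

The middle step uses $T\ge Mx$ if $x\le1$, and $T=M$ with $Q\ge\max\{2,x^{1/6}\}$ if $x>1$. ∎

### D. Background for Theorems 3 and 4

Both lower bounds use a multidimensional variant of the construction in [7]. Fix $1\le k\le d-1$ and $1\le t\le B/200$. Put $p=1/(100t)$ and $s=\min\{M,B/\sqrt k\}$. Let $e_0,\dots,e_k$ be orthonormal.

The law $\bar P$ gives mass $(1-p)/2$ to each of $e_0/(\sqrt2t)$ and $-e_0/(100\sqrt2t)$. It gives mass $p/(2k)$ to each point $(-e_0\pm e_j)/\sqrt2$, $1\le j\le k$.

Write the relevant coordinates of $\theta$ as $\sqrt2(\tau,v)$ with $v\in\mathbb R^k$. Feasibility means $\tau^2+\|v\|^2\le B^2/2$. The risk under $\bar P$ is

$$\bar R(\tau,v)=(1-p)\Phi(\tau/t)+\frac pk\sum_{j=1}^kF_\tau(v_j),$$

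where

$$\Phi(x)=\tfrac12[\ell(x)+\ell(-x/100)],\qquad F_\tau(x)=\tfrac12[\ell(-\tau+x)+\ell(-\tau-x)].$$

Define also $\psi_j(\tau,v)=\ell(-\tau-v_j)-\ell(-\tau+v_j)$.

**Lemma 1.** *Every minimizer of $\bar R$ has $t<\tau<100t$. Moreover, suppose that some feasible point has $\bar R\le\min\bar R+p\zeta$ and $\|\psi\|_1\ge2c_0ks$, where $c_0\in(0,1]$. Then*

$$\mathcal M_n\ge\frac1{100t}\Big(\frac{c_0^2s}2\min\Big\{1,\sqrt{\frac{kt}n}\Big\}-\zeta\Big).\tag{11}$$

*Proof.* We have $2\Phi(3)\le\ell(0)+0.08$. If $x\le-1$ or $x\ge100$, then $2\Phi(x)\ge\ell(-1)\ge\ell(0)+0.23$, because $w\ge\sigma'$. If $|x|\le1$, then $2\Phi(x)\ge\ell(1)+\ell(0)-0.01\ge\ell(0)+0.25$. Since $pF_{3t}(0)\le0.04<0.075(1-p)$, the point $(3t,0)$ is better than any point with $\tau\notin(t,100t)$.

Let $\gamma=c_0\min\{1,\sqrt{kt/n}\}$. For $a\in\{-1,1\}^k$, obtain $P_a$ from $\bar P$ by multiplying the mass of $(-e_0\pm e_j)/\sqrt2$ by $1\pm\gamma a_j$. Then

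$$R_a=\bar R-\frac{p\gamma}{2k}\,a\cdot\psi.$$

Changing the sign of $v_j$ preserves $\bar R$ and negates $\psi_j$. Hence $\min R_a\le\min\bar R+p\zeta-c_0p\gamma s$ for every $a$.

Now draw $a$ uniformly, and let $\hat a$ be its conditional mean given the sample $Z^n$. By Pinsker's inequality and the independence of the $a_j$,

$$\mathbb E\|\hat a\|^2\le2\sum_jI(a_j;Z^n)\le2I(a;Z^n)\le2n\max_a\chi^2(P_a\|\bar P)=2np\gamma^2.$$

Since $|\psi_j|\le2\min\{|v_j|,M\}$, every feasible point has $\|\psi\|\le2s\sqrt k$. For any estimator, $\mathbb E[a\cdot\psi(\tilde\theta)]=\mathbb E[\hat a\cdot\psi(\tilde\theta)]$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb ER_a(\tilde\theta)\ge\min\bar R-p\gamma s\sqrt{2np\gamma^2/k}\ge\min\bar R-c_0p\gamma s/2.$$

Subtracting the bound on $\min R_a$ proves (11). ∎

The upper bound in Theorem 4 needs an estimate for linear processes that loses no logarithm.

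**Lemma 2.** *Let $U=U(Z)\in\mathbb R^d$ satisfy $\|U\|\le1$. For $\eta>0$ and $\mu\in(0,\infty]$, let $\omega(x)=\min\{\mu x^2,\eta|x|\}$, read as $\eta|x|$ if $\mu=\infty$. Then*

$$\mathbb E\sup_{\|\Delta\|\le2B}\big[(P-P_n)(\Delta\cdot U)-(P+P_n)\omega(\Delta\cdot U)\big]\lesssim\frac d{n\mu}+\frac{B\sqrt d}{n\eta}.$$

*Proof.* Introduce an independent sample and random signs, as in [16]. The penalty is invariant under swapping the two samples, so the left side is at most

$$\frac2n\,\mathbb E\sup_\Delta\sum_i\big[\epsilon_i\,\Delta\cdot U_i-\omega(\Delta\cdot U_i)\big].$$

By Jensen's inequality, this does not decrease if the $\epsilon_i$ are replaced by independent $\xi_i\sim N(0,\pi/2)$, for which $\mathbb E|\xi_i|=1$.

Condition on the $n\times d$ matrix $\mathbf U$ with rows $U_i$. Let $\Pi$ be the orthogonal projection onto its column space, and let $y=\Pi\xi$. Then $\mathbb E\|y\|^2\lesssim d$. Let $\bar y$ be $y$ with each coordinate clipped to $[-\eta,\eta]$, and put $F(\xi)=\mathbf U^\top(y-\bar y)$. We have

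$$\sum_i\xi_i\,\Delta\cdot U_i=\sum_i\bar y_i\,\Delta\cdot U_i+\Delta\cdot F(\xi).$$

Since $\bar y_ix\le\omega(x)+\bar y_i^2/(4\mu)$, the supremum is at most $\|y\|^2/(4\mu)+2B\|F(\xi)\|$.

The map $F$ is odd, so it has mean zero. Its Jacobian is $\mathbf U^\top\operatorname{diag}(\mathbf 1\{|y_i|>\eta\})\Pi$ almost everywhere. The squared Frobenius norm of this matrix is at most $\#\{i:|y_i|>\eta\}\le\|y\|^2/\eta^2$. By (T5), $\mathbb E\|F(\xi)\|^2\lesssim d/\eta^2$, and the lemma follows. ∎

### E. Proof of Theorem 3

For the upper bound, use the estimator $0$ if $n<V(1)$. Otherwise apply Theorem 1 with $L=1$ and integrate over $\delta$.

For the lower bound, we may assume that $n$ exceeds a large absolute constant $n_0$. Indeed, $\mathcal M_n$ is nonincreasing, and raising $n$ to $n_0$ changes $n$ and $\lambda$ by bounded factors. Let $K\ge600$ be an absolute constant, and put

$$t=\max\Big\{2\lambda,\frac{\min\{M,b\}}{2K}\Big\},\qquad k=\min\Big\{d-1,\Big\lfloor\frac{B^2}{(2Kt)^2}\Big\rfloor\Big\}.$$

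For large $C$ we have $2Kt\le B$, so $k\ge1$. Also $\beta t\le3$, so $t\le3M$. Together with $t\le B/\sqrt k\lesssim\max\{b,t\}$, this gives $s\asymp t$.

Let $(\tau,v)$ minimize $\bar R$, with all $v_j\ge0$. Let $v'$ be $v$ with each coordinate clipped to $[t/2,Kt]$. The point $(\tau,v')$ is feasible, because $\tau\le B/2$ and $\|v'\|\le B/2$.

Consider first the cost of raising a coordinate to $t/2$. Note that $F_\tau'(0)=0$, and that $-\tau\pm x\le-\lambda$ for $x\in[0,t/2]$. If $1/\beta\le n$, then $e^{-\lambda}\le\beta$. By (3), $F_\tau$ is then concave and nonincreasing on $[0,t/2]$, so raising costs nothing. Otherwise we use $F_\tau''(x)\le e^{x-t}$, which shows that raising increases $F_\tau$ by at most $e^{-t/2}\le1/n$.

**The case $\beta\le1/2$.** For $x\ge Kt\ge6\tau$,

$$2F_\tau'(x)=w(-\tau-x)-w(x-\tau)\ge\tfrac14e^{-(\tau+x)/2}-e^{\tau-x}\ge0.$$

So lowering a coordinate to $Kt$ costs nothing, and $\bar R(\tau,v')\le\min\bar R+p/n$.

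**The case $\beta>1/2$.** Here $2\le t\le6$. By (3), $\ell''$ is at most a negative absolute constant on $[-606,-1]$. Hence raising a coordinate from below $t/4$ to $t/2$ decreases $F_\tau$ by at least some $c_1>0$ that does not depend on $K$. Lowering a coordinate to $Kt$ increases $F_\tau$ by at most $\ell(Kt-\tau)\le e^{100-K}$. Fix $K$ so that this is less than $c_1$. If more than half of the $v_j$ were below $t/4$, then $(\tau,v')$ would be strictly better than the minimizer. So at least half of them are at least $t/4$.

In both cases, some feasible point has $\bar R\le\min\bar R+p/n$ and at least $k/2$ coordinates of size at least $t/4$. For these coordinates, (3) gives

$$\psi_j\ge\ell(-\tau)-\ell(-\tau+t/4)\ge te^{-300}/16\gtrsim s.$$

Lemma 1 thus applies with an absolute $c_0$ and $\zeta=1/n$. For large $n_0$, $\zeta$ is at most half of the first term in (11). Hence $\mathcal M_n\gtrsim\min\{1,\sqrt{kt/n}\}$. Finally,

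$$kt\gtrsim\min\{dt,\ B^2/t\}\gtrsim\min\{Md,\ B\sqrt d,\ B^2/\lambda\}.\qquad∎$$

### F. Proof of Theorem 4

Here $M=B$. Put $\nu=n/d$, $\rho=B\sqrt n/d=b\sqrt\nu$ and $\varepsilon=B/\sqrt{n(b+\Lambda)}$. The hypothesis on $n$ reads $\nu\ge b^2\log(e+b)/(1+b)$.

If $n<d$, this gives $b<2$, $b+\Lambda\le4$ and $B^2\le3n$. If $n\ge d$, it gives $\nu\ge\frac12b\log(e+b)$. In that case $b\le2\nu$ and $\Lambda\lesssim\log(e+\nu)$. Treating $\nu\le b^2$ and $\nu>b^2$ separately, we obtain

$$(b+\Lambda)\log(e+\nu)\lesssim\nu\qquad\text{if }n\ge d.\tag{12}$$

**Lower bound.** In Appendix D, take $k=\min\{d-1,n\}$, so that $s=B/\sqrt k$. Take $t=s/1000+K\Lambda$ for a large absolute $K$. Then $t\le B/200$ if $C\ge250K$. The estimates above give

$$t\lesssim b+\Lambda,\qquad kt\lesssim n,\qquad s\sqrt{n/k}\le2e^\Lambda.$$

Since $F_\tau$ is even and convex, $\bar R$ has a minimizer $(\tau,0)$. Change every $v_j$ to $s/2000\le t/2$. The new point is feasible. It has $\psi_j\ge s/2000$, because $w\ge1/2$ on the negative axis. Since $\ell''(z)\le e^z$, Lemma 1 applies with $c_0=1/4000$ and

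$$\zeta=s^2e^{-t/2}\le2e^{(1-K/2)\Lambda}\,s\sqrt{k/n}.$$

For large $K$, this is at most half of the first term in (11). Thus

$$\mathcal M_n\gtrsim\frac st\sqrt{\frac{kt}n}=\frac B{\sqrt{nt}}\gtrsim\varepsilon.$$

**Upper bound.** If $b+\Lambda\le4$, symmetrization and (T2) give $\mathcal G_n\lesssim B/\sqrt n\lesssim\varepsilon$. We may therefore assume $b+\Lambda>4$, which forces $n\ge d$ and $\rho\ge1$.

Let $\theta^*$ minimize $R$ over $\mathbb B$, so that $R(\theta^*)\le\log2$. Following [9], we split the loss into a linear part and a Bregman divergence. With $U=\ell'(\theta^*\cdot Z)Z$, put

$$x_\theta=(\theta-\theta^*)\cdot U,\qquad D_\theta=\ell(\theta\cdot Z)-\ell(\theta^*\cdot Z)-x_\theta.$$

The family $D_\theta$ is admissible, since $\ell$ is convex and $\ell'$ takes values in $(-1,0)$.

Let $\Xi=\sup_\theta(PD_\theta-3P_nD_\theta)$, which is nonnegative. By Proposition 2 and the monotonicity of $S_L$, with probability at least $1-\delta$,

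$$\Xi\le\max\big\{\varepsilon,\ 4C_0^2\,(dS_\varepsilon+B\log(2/\delta))/n\big\}.$$

We have $B\le dS_\varepsilon$, and (12) gives

$$\Big(\frac{dS_\varepsilon}{n\varepsilon}\Big)^2\le\frac{b+\Lambda}\nu\log\Big(e+\sqrt{\nu(b+\Lambda)}\Big)\lesssim1.$$

Integrating over $\delta$ yields $\mathbb E\,\Xi\lesssim\varepsilon$.

Write $x=x_{\hat\theta}$, $D=D_{\hat\theta}$ and $G=(P-P_n)x$. Optimality of $\theta^*$ gives $Px\ge0$, and optimality of $\hat\theta$ gives $P_nx+P_nD\le0$. Therefore

$$0\le Px+P_nD\le G,\qquad(P+P_n)x\le G,\qquad(P+P_n)D\le4G+\Xi.\tag{13}$$

It follows that $\operatorname{gap}(\hat\theta)\le\operatorname{gap}(\theta^*)+5G+\Xi$. The variance bound gives $\mathbb E\operatorname{gap}(\theta^*)\le\sqrt{2B/n}\lesssim\varepsilon$, since $b+\Lambda\le2B$. It remains to show that $\mathbb EG\lesssim\varepsilon$.

*The case $b\ge\Lambda$.* Since $\max\{x,0\}\le\ell(\hat\theta\cdot Z)$, we have $|x|\le2\ell(\theta^*\cdot Z)+x+2D$. By (13),

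$$(P+P_n)|x|\le2R(\theta^*)+2\hat R(\theta^*)+9G+2\Xi.$$

Apply Lemma 2 with $\mu=\infty$ and $\eta=\varepsilon/30$. As $\varepsilon^2\le b/\nu\le2$, we have $9\eta\le1/2$, so the term $9\eta G$ can be moved to the left side. This gives

$$\mathbb EG\lesssim\frac{B\sqrt d}{n\varepsilon}+\varepsilon+\mathbb E\,\Xi\lesssim\varepsilon,$$

because $B\sqrt d/n=B^2/(nb)\le2\varepsilon^2$.

*The case $b<\Lambda$.* Let $U'=U\mathbf 1\{|\theta^*\cdot Z|\le\Lambda/2\}$ and $U''=U-U'$. As in [17], we use $|\ell'''|\le\ell''$, which implies $\ell''(z+u)\ge e^{-|u|}\ell''(z)$. Integrating twice, with $u=(\theta-\theta^*)\cdot Z$, gives

$$D_\theta\ge\ell''(\theta^*\cdot Z)\big(e^{-|u|}-1+|u|\big)\ge\tfrac1{12}e^{-|\theta^*\cdot Z|}\min\{u^2,|u|\}.$$

Thus $\omega((\theta-\theta^*)\cdot U')\le D_\theta/8$ for $\mu=\eta=e^{-\Lambda/2}/96$.

For $|z|>\Lambda/2$ we have $w(z)^2\le2\ell(z)/\Lambda$. Indeed, $\ell(z)\ge|z|$ for negative $z$, and $w(z)\le\min\{\ell(z),e^{-z}\}$ for positive $z$. Hence $P\|U''\|^2\le2/\Lambda$, and so $\mathbb E\|(P-P_n)U''\|\le\sqrt{2/(n\Lambda)}$.

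Apply Lemma 2 to $U'$. By (13), the penalty at $\hat\theta$ is at most $G/2+\Xi/8$. We obtain

$$\mathbb EG\lesssim e^{\Lambda/2}(1+b)\frac dn+\frac B{\sqrt{n\Lambda}}+\mathbb E\,\Xi.$$

Since $\rho\ge1$, we have $d/n=B/(\rho\sqrt n)\lesssim e^{-\Lambda}B/\sqrt n$. Moreover $(1+b)e^{-\Lambda/2}\lesssim\Lambda^{-1/2}$, because $b<\Lambda$. All three terms are therefore $\lesssim\varepsilon$.

We conclude that $\varepsilon\lesssim\mathcal M_n\le\mathcal G_n\lesssim\varepsilon$. ∎
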